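# A short convergence proof for Metropolis-Hastings with state independent adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive Metropolis-Hastings algorithm revises its proposal distributions during the run. For adaptation that does not use the states of the chain, Tjelmeland and Eidsvik (2002) state that the target distribution is preserved, and they give a geometric convergence bound when one proposal has a fixed component bounded below by a multiple of the target.

This note treats both questions with one backward recursion. Two corrections to the statement are needed. Preservation of the target requires a condition on the start, namely that the initial state is independent of the initial adaptation parameter. The printed bound is false in general for the acceptance probability that defines the algorithm, because the original proof omits a factor from it. We prove the bound with one infimum moved inside an expectation, and an example attains the resulting rate. The same proof gives the printed constant when the move probability factorises, as it does in the algorithm of Tjelmeland and Eidsvik. It also gives the printed constant for any target preserving kernels with the acceptance probability used in their proof.

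**Key words:** adaptation, Doeblin condition, geometric convergence, Markov chain Monte Carlo, Metropolis-Hastings

## 1 Introduction

A Metropolis-Hastings chain converges geometrically if its proposal density is bounded below by a positive multiple of the target density $\pi$; see Mengersen and Tweedie (1996) for independent proposals. Theorem 1 of Tjelmeland and Eidsvik (2002), hereafter TE, carries this over to an adaptive chain. There the adaptation is driven by auxiliary variables, but the probability of using the good proposal may depend on the current state, and it is bounded below only on average. References to TE are to the preprint. We have not examined the journal version (Tjelmeland and Eidsvik, 2004).

The argument in TE works forward in time. It splits the proposal and the transition kernel into mixtures, conditions on the whole adaptation sequence, contracts the conditional distributions in total variation, and then integrates out the adaptation parameters one at a time. The closest later result known to us is that of Holden et al. (2009), for a different adaptation scheme. They combine a theorem on invariance given the history with a regeneration argument, using a minorisation coefficient that does not depend on the current state. Adaptation that is independent of the states is also discussed by Roberts and Rosenthal (2007), who note that it preserves stationarity, and by Laitinen and Vihola (2024, Section 7).

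Here we work backward and regard the error after $i$ steps as a function of the starting point. This function has mean zero under $\pi$ for every value of the adaptation parameter, which is the invariance statement. A multiple of $\pi$ can therefore be subtracted from the first transition without changing the error, and this gives the rate. Subtracting a common part of the transition probabilities is the idea of Doeblin (1938), and it is standard to apply it to functions; see, for example, Hairer and Mattingly (2008). The point of this note is that centring separately for each parameter value makes any further treatment of the adaptation unnecessary.

Read literally, the theorem in TE is false, so what we prove is a corrected statement. It contains the printed bound under the premises of their proof, and also for their algorithm. Section 2 fixes the kernels, Section 3 states the theorem, and Section 4 shows why the corrections are needed. Section 5 compares the arguments. The proof is in Appendix A and uses no earlier convergence result.

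## 2 Metropolis-Hastings kernels

Let $\pi$ denote both a probability density on $\Re^n$ and the corresponding distribution. We write $\|\nu-\pi\|=\sup_A|\nu(A)-\pi(A)|$, where $A$ ranges over the Borel sets. The functions and kernels that define the chain are assumed jointly measurable.

### 2.1 Moves and detailed balance

Take proposal densities $q_0,\ldots,q_{N-1}$. From the state $x$, draw a pair of indices $(f,b)$ with probability $p(f,b|x)$, draw $y$ from $q_f(\cdot|x)$, and move to $y$ with probability

$$
\alpha(y|x,f,b)=\min\left\{1,\ \frac{\pi(y)\,q_b(x|y)\,p(b,f|y)}{\pi(x)\,q_f(y|x)\,p(f,b|x)}\right\}. \tag{1}
$$

Otherwise stay at $x$. This is called an $(f,b)$-move, and the resulting transition kernel is denoted by $\mathrm P$. An acceptance probability is taken to be one when its denominator vanishes.

The product $\pi(x)p(f,b|x)q_f(y|x)\alpha(y|x,f,b)$ is the smaller of the numerator and the denominator in (1). Its sum over $(f,b)$ is therefore symmetric in $x$ and $y$. Hence $\mathrm P$ satisfies detailed balance and leaves $\pi$ invariant.

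### 2.2 Two acceptance rules

Equation (1) is equation (4) of TE. In their Appendix A, however, a $(0,0)$-move is accepted with probability

$$
\alpha(y|x,0,0)=\min\left\{1,\ \frac{\pi(y)\,q_0(x|y)}{\pi(x)\,q_0(y|x)}\right\}, \tag{2}
$$

which lacks the factor $p(0,0|y)/p(0,0|x)$. We treat both readings together.

- Under the *weighted rule*, all moves are accepted according to (1).
- Under the *unweighted rule*, $(0,0)$-moves are accepted according to (2), the other acceptance probabilities are arbitrary, and $\mathrm P$ is assumed to leave $\pi$ invariant.

Invariance has to be assumed in the second case because it is no longer automatic.

## 3 The adaptive chain

### 3.1 Structure and convergence

Now let the proposal densities and move probabilities depend on an auxiliary variable $\gamma\in\Re^m$ and on a parameter $\theta$ in a measurable space $\Theta$. Given the past, with $(x_i,\theta_i)=(x,\theta)$, one iteration is as follows.

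1. Draw $\gamma$ from a density $\tau(\cdot|\theta)$.
2. Draw $\theta_{i+1}=\theta'$ from a distribution that depends only on $(\gamma,\theta)$.
3. Draw $x_{i+1}$ from $\mathrm P(\cdot|x,\gamma,\theta)$, conditionally independently of $\theta'$.

This is the model of Section 4.1 in TE. Let $\nu_i$ be the distribution of $x_i$, and let $\mathrm E_\theta$ denote expectation over the pair $(\gamma,\theta')$ generated in steps 1 and 2. Note that the distribution of this pair does not involve $x$.

For the convergence bound, suppose that

$$
q_0(y|x,\gamma,\theta)=c(\gamma,\theta)\,q_0^*(y|x)+(1-c(\gamma,\theta))\,\widetilde q_0(y|x,\gamma,\theta), \tag{3}
$$

where $0\le c\le1$ and $q_0^*$ and $\widetilde q_0$ are proposal densities. The bound printed in TE is $(1-\beta^*\kappa^*)^i$, with

$$
\beta^*=\inf_{x,y:\ \pi(y)>0}\frac{q_0^*(y|x)}{\pi(y)},\qquad
\kappa^*=\inf_{x,\theta}\mathrm E_\theta\big[c(\gamma,\theta)\,p(0,0|x,\gamma,\theta)\big].
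$$

We use $\kappa=\inf_{x,\theta}\mathrm E_\theta[w(x,\gamma,\theta)]$, where

$$
w(x,\gamma,\theta)=
\begin{cases}
c(\gamma,\theta)\,p(0,0|x,\gamma,\theta)&\text{under the unweighted rule,}\\
c(\gamma,\theta)\,\inf_z p(0,0|z,\gamma,\theta)&\text{under the weighted rule.}
\end{cases} \tag{4}
$$

The infimum over $z$ is Lebesgue measurable in $\gamma$, since its strict sublevel sets are projections of Borel sets. Thus $\kappa$ is well defined.

**Theorem 1** *For the chain above, under either rule, the following statements hold.*

*(a) If $x_0$ has distribution $\pi$ and is independent of $\theta_0$, then $\nu_i=\pi$ for all $i\ge1$.*

*(b) If (3) holds, then for every joint distribution of $(x_0,\theta_0)$ and all $i\ge1$,*

$$
\|\nu_i-\pi\|\le(1-\beta^*\kappa)^i. \tag{5}
$$

*(c) Under the unweighted rule, $\kappa=\kappa^*$. Under the weighted rule, $\kappa=\kappa^*$ whenever*

$$
p(0,0|x,\gamma,\theta)=a(x,\theta)\,d(\gamma,\theta) \tag{6}
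$$

*for some measurable functions $a$ and $d$ with values in $[0,1]$.*

Appendix A contains the proof. The independence in (a) is automatic when $\theta_0$ is fixed, and it is not needed in (b). The adaptation is not required to diminish.

### 3.2 Application to mode jumping proposals

The adaptive mode jumping algorithm of TE uses the weighted rule. It selects a $(0,0)$-move through two binary decisions, of which one depends on $(x,\theta)$ and the other on $(\gamma,\theta)$. Hence (6) holds, and the printed bound is valid for that algorithm. The details are in Appendix B.

## 4 Examples

In both examples $n=m=1$, the target $\pi$ is the standard normal density, $\gamma$ is standard normal, and the weighted rule is used. Put $s(x)=1$ for $x\ge0$ and $s(x)=-1$ otherwise. The proposal density

$$
\bar q(y|x)=2\pi(y)\,I(s(y)=s(x))
$$

never changes the sign of the state.

### 4.1 A dependent start

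Let $x_0\sim\pi$, $\theta_0=s(x_0)$ and $N=1$. Propose from $\pi$ when $\theta=1$ and from $\bar q$ when $\theta=-1$. All proposals are accepted. The event $x_1\ge0$ occurs exactly when $x_0\ge0$ and the new draw from $\pi$ is non-negative, so it has probability $1/4$. Thus $\nu_0=\pi$ alone does not imply $\nu_1=\pi$.

### 4.2 Failure of the printed constant

Let $\Theta$ be a single point and fix $\delta\in[0,1)$. Take $N=2$, $q_0=q_0^*=\pi$, $c=1$, $q_1=\bar q$ and

$$
p(0,0|x,\gamma)=
\begin{cases}1&\text{if }s(x)=s(\gamma),\\ \delta&\text{otherwise,}\end{cases}
\qquad p(1,1|x,\gamma)=1-p(0,0|x,\gamma).
$$

Then $\beta^*=1$, $\kappa^*=(1+\delta)/2$ and $\kappa=\delta$.

Only a $(0,0)$-move can change the sign. By (1), the density of an accepted move from $x$ to a point $y$ of the opposite sign is

$$
\min\{p(0,0|x,\gamma),\,p(0,0|y,\gamma)\}\,\pi(y)=\delta\,\pi(y).
$$

The sign therefore changes with probability $\delta/2$ from every state, and $\mathrm E[s(x_{i+1})]=(1-\delta)\mathrm E[s(x_i)]$. Starting from the density $2\pi(x)I(x\ge0)$, we obtain

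$$
\|\nu_i-\pi\|\ \ge\ \Pr(x_i\ge0)-\tfrac12\ =\ \tfrac12(1-\delta)^i .
$$

The printed bound equals $2^{-i}(1-\delta)^i$, so it fails for every $i\ge2$. For $\delta=0$ the chain does not converge to $\pi$ at all, although $\beta^*\kappa^*=1/2$. For every $\delta$, the geometric rate $1-\beta^*\kappa$ in (5) is exact.

## 5 Closing remarks

The proof consists of a lower bound for one transition and a recursion that is used twice. It needs no distribution conditional on the adaptation history, no coupling or regeneration construction, and no estimate for a product of random coefficients.

Avoiding the conditioning also avoids a difficulty. Given the whole $\theta$ sequence, the auxiliary variable need not have density $\tau(\cdot|\theta_i)$, because $\theta_{i+1}$ carries information about it. The kernel averaged over $\tau$, which TE use at this point, is then not in general the conditional kernel. One could condition on the $\gamma$ sequence as well and apply Doeblin's bound along each path. That requires a coefficient free of $x$, so it does not give $\kappa^*$ under the unweighted rule. In the backward recursion the starting state is fixed while $\gamma$ is averaged, and a coefficient depending on $x$ causes no extra work.

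## Appendix A

This appendix proves Theorem 1.

*One transition.* Assume (3), fix $(\gamma,\theta)$ and omit them from the notation. Write $p(x)=p(0,0|x)$. By (3), $q_0(y|x)\ge\beta^*c\,\pi(y)$ for all $x$ and $y$. Under the weighted rule, accepted $(0,0)$-moves from $x$ therefore have density

$$
\min\left\{p(x)\,q_0(y|x),\ p(y)\,\frac{q_0(x|y)}{\pi(x)}\,\pi(y)\right\}\ \ge\ \beta^*c\,\min\{p(x),p(y)\}\,\pi(y),
$$

where the second entry on the left is omitted if $\pi(x)=0$. Under the unweighted rule the same holds with $p(y)$ replaced by $p(x)$. In both cases (4) gives

$$
\mathrm P(\mathrm dy|x,\gamma,\theta)\ \ge\ \beta^*w(x,\gamma,\theta)\,\pi(\mathrm dy). \tag{7}
$$

*Part (a).* Fix a Borel set $A$. Let $e_i(x,\theta)$ be $\Pr(x_i\in A)-\pi(A)$ for the chain started at $(x,\theta)$, so that $\nu_i(A)-\pi(A)=\mathrm E[e_i(x_0,\theta_0)]$. Conditioning on the first iteration gives

$$
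e_{i+1}(x,\theta)=\mathrm E_\theta\int e_i(y,\theta')\,\mathrm P(\mathrm dy|x,\gamma,\theta). \tag{8}
$$

Integrate (8) with respect to $\pi(\mathrm dx)$. Since $\mathrm E_\theta$ does not involve $x$ and each kernel preserves $\pi$, the right side becomes $\mathrm E_\theta\int e_i(y,\theta')\,\pi(\mathrm dy)$. As $e_0(x,\theta)=I(x\in A)-\pi(A)$, induction yields

$$
\int e_i(x,\theta)\,\pi(\mathrm dx)=0\qquad\text{for all }i\text{ and all }\theta. \tag{9}
$$

Averaging (9) over the distribution of $\theta_0$ proves (a). Assumption (3) was not used for this part.

*Part (b).* By (9) at $\theta'$, we may rewrite (8) as

$$
e_{i+1}(x,\theta)=\mathrm E_\theta\int e_i(y,\theta')\,\big[\mathrm P(\mathrm dy|x,\gamma,\theta)-\beta^*w(x,\gamma,\theta)\,\pi(\mathrm dy)\big].
$$

By (7), the bracket is a non-negative measure of mass $1-\beta^*w(x,\gamma,\theta)$. Hence

$$
|e_{i+1}(x,\theta)|\ \le\ \mathrm E_\theta[1-\beta^*w(x,\gamma,\theta)]\,\sup|e_i|\ \le\ (1-\beta^*\kappa)\sup|e_i|.
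$$

Since $|e_0|\le1$, we get $|\nu_i(A)-\pi(A)|\le\sup|e_i|\le(1-\beta^*\kappa)^i$ for every $A$, which is (5).

*Part (c).* Under the unweighted rule the definitions of $\kappa$ and $\kappa^*$ coincide. Under the weighted rule with (6), both equal $\inf_\theta\{\mathrm E_\theta[c(\gamma,\theta)d(\gamma,\theta)]\,\inf_x a(x,\theta)\}$. $\square$

## Appendix B

Here we check (6) for the algorithm in Section 4.2 and Appendix B of TE, using their notation. This is not part of the proof of Theorem 1.

The variable $\gamma$ holds the starting points of the optimisations and a variable $u_4$ that is uniform on $[0,1]$. The parameter $\theta$ determines constants $k>0$ and $0<\xi_2<\xi_4<1$, and the mixture density $q_0=g(\cdot|\theta)$. Let $h$ be the unnormalised target, and let $\varepsilon\in(0,1)$ and $\xi_0>0$ be the fixed tuning constants. Equations (11) and (16) of TE give (6) with

$$
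a(x,\theta)=\varepsilon+(1-\varepsilon)\left[1+\frac{\xi_0\,h(x)}{k\,g(x|\theta)}\right]^{-1},\qquad
d(\gamma,\theta)=\frac{\xi_2}{\xi_4}\,I(u_4\le\xi_4).
$$

The mixture gives weight $\alpha_0$ to a fixed density $g_0$, so (3) holds with $q_0^*=g_0$ and $c=\alpha_0$. Then $a\ge\varepsilon$ and $\mathrm E_\theta[cd]=\alpha_0\xi_2$.

The updating rule preserves the inequalities $\alpha_0\ge\alpha^*$ and $\xi_2\ge0.02$, where $\alpha^*>0$ is fixed. If $\theta_0$ satisfies them, we may restrict $\Theta$ accordingly. Theorem 1 then gives $\kappa=\kappa^*\ge0.02\,\varepsilon\alpha^*$ and

$$
\|\nu_i-\pi\|\le(1-0.02\,\varepsilon\alpha^*\beta^*)^i,\qquad \beta^*=\inf_{y:\ \pi(y)>0}\frac{g_0(y)}{\pi(y)}.
$$

## References

Doeblin, W. (1938). Exposé de la théorie des chaînes simples constantes de Markoff à un nombre fini d'états, *Revue Mathématique de l'Union Interbalkanique* **2**: 77–105.

Hairer, M. and Mattingly, J. C. (2008). Yet another look at Harris' ergodic theorem for Markov chains, arXiv:0810.2777.

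Holden, L., Hauge, R. and Holden, M. (2009). Adaptive independent Metropolis-Hastings, *The Annals of Applied Probability* **19**: 395–413.

Laitinen, P. and Vihola, M. (2024). An invitation to adaptive Markov chain Monte Carlo convergence theory, arXiv:2408.14903.

Mengersen, K. L. and Tweedie, R. L. (1996). Rates of convergence of the Hastings and Metropolis algorithms, *The Annals of Statistics* **24**: 101–121.

Roberts, G. O. and Rosenthal, J. S. (2007). Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms, *Journal of Applied Probability* **44**: 458–475.

Tjelmeland, H. and Eidsvik, J. (2002). On the use of local optimisations within Metropolis-Hastings, *Preprint Statistics No. 5/2002*, Norwegian University of Science and Technology, Trondheim.

Tjelmeland, H. and Eidsvik, J. (2004). On the use of local optimizations within Metropolis-Hastings updates, *Journal of the Royal Statistical Society, Series B* **66**: 411–427.
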